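\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Cn}{\mathcal{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\EL}{\mathcal{EL}}
\newcommand{\dlr}{\textit{DL-Lite}_{R}}
\newcommand{\dyn}{\mathsf{dynCQE}}
\newcommand{\cl}[1]{\mathsf{cl}_{\T}(#1)}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\PR}{\mathit{PerfectRef}}
\newcommand{\sfn}[1]{\mathsf{#1}}

\begin{document}

\title{Dynamic CQE in OWL~2~QL and Beyond:\\ Few Variables over Ordered Data, and Few Censors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Dynamic CQE with Few Variables and Few Censors}
\institute{}
\maketitle

\begin{abstract}
Dynamic Controlled Query Evaluation (CQE) answers a Boolean query truthfully whenever the policy and the earlier answers permit it. For OWL~2~QL ontologies and denial policies it is known to be first-order rewritable. The known rewriting joins the current query with the earlier ones, so the exponent of its data complexity bound grows with the history. We remove this dependence. Given any linear order on the individuals, there is a rewriting whose number of variables depends only on the size of the largest single query. Moreover, for a fixed TBox and policy and an ABox with $N$ individuals, a pool of $2^{O(t\log t)}\log N$ censors, chosen in advance, reproduces the dynamic answers to all histories with at most $t$ atoms. Without the unique name assumption, both results hold for arbitrary first-order policies, and they extend to Datalog ontologies once the entailed facts are materialized. For OWL~2~QL with denials we prove matching unconditional lower bounds. Every specification belongs to one of three decidable classes, whose optimal worst-case pool sizes are $\Theta(1)$, $2^{\Theta(t)}\log N$ and $2^{\Theta(t\log t)}\log N$ for $N\geq t$. The order can be dispensed with exactly in the first class.
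\end{abstract}

\section{Introduction}

An ontology that holds personal data can leak a secret through several answers that are harmless one by one. Controlled query evaluation (CQE) prevents this by means of a declarative policy and of \emph{censors}, which are sets of facts that can be disclosed together. There are usually many incomparable censors, and committing to one of them in advance may hide precisely the facts that the user will ask for.

Building on the ``longest honeymoon'' principle of Biskup and Bonatti~\cite{BiBo04}, Bonatti et al.~\cite{BCL22} proposed the semantics $\dyn$, which postpones this commitment. A query is answered positively if some censor supports it together with all earlier positive answers. Their main theorem states that, for OWL~2~QL ontologies and policies made of denials, the answers to a fixed sequence of Boolean unions of conjunctive queries are first-order (FO) rewritable, and hence in $\mathrm{AC}^0$ in data complexity. The later journal article~\cite{BCL25} obtains the same bound for Boolean queries under a family of maximally cooperative semantics, and studies open queries.

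This bound treats the whole history as a constant. After $n$ queries the rewriting of~\cite{BCL22} may have $\Theta(n)$ variables, and evaluating it directly on an ABox $\A$ may cost $|\A|^{\Theta(n)}$, even if each query is a single atom. That paper leaves scalability in $n$ unresolved. As a remedy it suggests materializing one censor, which changes the answers. It also asks about richer policies and about the other profiles of OWL~2.

We show that the history can be removed from the exponent without changing any answer. The starting point (Section~\ref{sec:framework}) is that a harmless set of facts stays harmless when its individuals are made more distinct. The witnesses of different queries therefore interact only through inequalities, and techniques from parameterized algorithms apply.

In Section~\ref{sec:rewriting} we prove the main result. For OWL~2~QL and queries with at most $s$ atoms each, $\dyn$ has a rewriting with $2s$ variables, whatever the length of the history and whatever the policy. The rewriting uses an arbitrary linear order on the individuals. Since we make no unique name assumption, the policy may be any finite FO theory. Over the materialized closure of the ABox, the result also covers Datalog ontologies, which underlie OWL~2~RL. For a fixed OWL~2~QL specification with denials and a fixed $s$, we obtain the running time
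\[ n^{O(1)}\,|\A|^{s}+2^{O(n\log n)}. \]
We then determine the limits of this result. Unless such a specification is of a degenerate kind, which we call \emph{flat}, order-free rewritings need $\Omega(n)$ variables, and the problem is $\Delta^p_2$-complete when the history is part of the input. For $\EL$ ontologies a single query can already be NP-hard.

In Section~\ref{sec:pools} we make materialization exact. Given $t$, a pool of $2^{O(t\log t)}\log N$ censors serves all histories with at most $t$ atoms, where $N$ is the number of individuals. Each query is evaluated on its own over the members of the pool. As a consequence, for OWL~2~QL and queries of bounded size, polynomial-size circuits of constant depth exist for histories of length $O(\log N/\log\log N)$. Finally, we determine the optimal pool size of every OWL~2~QL specification with denials, up to a constant factor in the exponent. Sections~\ref{sec:related} and~\ref{sec:conclusions} discuss earlier work and remaining questions.

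\section{Preliminaries}\label{sec:prelim}

We use unary and binary predicates and an infinite supply of individual names, and write $[n]=\{1,\dots,n\}$. An ABox is a finite set of ground atoms. A TBox is a finite set of FO sentences, usually written in a Description Logic. As in OWL, two names may denote the same element of a model. For OWL~2~QL with denials this convention makes no difference. The \emph{closure} $\cl{\A}$ is the set of ground atoms entailed by $\T\cup\A$.

A Boolean conjunctive query (BCQ) is identified with its set of atoms, and a BUCQ is a disjunction of BCQs. A \emph{match} of a BCQ $p$ in an ABox $\A$ is an assignment $\mu$ of individuals to its variables with $\mu(p)\subseteq\A$. An FO sentence is \emph{true in} $\A$ if it holds in the structure whose elements are the names in $\A$ and in the sentence, and whose facts are those of $\A$. An $\mathrm{FO}(<)$ sentence may also refer to a linear order on these elements. The number of variables of a sentence is the number of distinct variable names in it.

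A \emph{policy} $\Pol$ is a finite set of FO sentences. A \emph{denial} is a sentence $q\to\bot$ with $q$ a BCQ. If $\Pol$ consists of denials, $q(\Pol)$ is the disjunction of their bodies.

The logic behind OWL~2~QL is $\dlr$. Its axioms are $B_1\sqsubseteq B_2$, $B_1\sqsubseteq\neg B_2$, $R_1\sqsubseteq R_2$ and $R_1\sqsubseteq\neg R_2$, where each $R_i$ is a role name or its inverse and each $B_i$ is a concept name or has the form $\exists R$.

\begin{proposition}[\cite{CDLLR07}]\label{prop:pr}
From a $\dlr$ TBox $\T$ and a BUCQ $q$ one can compute a BUCQ $\PR(q,\T)$ that is true in an ABox $\A$ consistent with $\T$ iff $\T\cup\A\models q$. It has no new individuals, and none of its disjuncts has more atoms than the largest disjunct of $q$.
\end{proposition}

We also need two standard derandomization tools.

\begin{proposition}[\cite{AYZ95,NSS95}]\label{prop:hash}
For all $M\geq2$ and $u\geq1$ one can construct, in time polynomial in $M$ and in the stated size,
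\begin{enumerate}
\item[(i)] a family of $u^{O(1)}\log M$ maps $[M]\to[u^2]$ such that, on every set of at most $u$ elements, one of them is injective;
\item[(ii)] a family of $2^{O(u)}\log M$ strings in $\{0,1\}^M$ such that every assignment to at most $u$ positions agrees with one of them.
\end{enumerate}
\end{proposition}

\section{Framework}\label{sec:framework}

We recall the semantics of~\cite{BCL22}, allowing arbitrary policies. A \emph{specification} is a pair $\tup{\T,\Pol}$ with $\T\cup\Pol$ consistent. We call it a \emph{QL specification} if $\T$ is in $\dlr$ and $\Pol$ consists of denials. We write $K$ for the set of individuals in $\T\cup\Pol$. Throughout, $\A$ ranges over the ABoxes consistent with $\T$.

A set $U$ of ground atoms is \emph{safe} if $\T\cup\Pol\cup U$ is consistent. A \emph{censor} is a safe subset of $\cl{\A}$, and it is \emph{optimal} if it is maximal under inclusion. A censor $\Cn$ \emph{entails} $q$ if $\T\cup\Cn\models q$. The closure of a censor is again a censor.

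\begin{definition}[Dynamic CQE~\cite{BCL22}]\label{def:dyn}
Let $\Q=\tup{q_1,\dots,q_n}$ be a sequence of BUCQs. Initially all optimal censors are alive. For $i=1,\dots,n$, if some alive censor entails $q_i$, then $q_i$ is \emph{accepted} and the censors that do not entail it are discarded. Otherwise $q_i$ is \emph{refused} and nothing is discarded.
\end{definition}

\begin{example}\label{ex:clinic}
Let $\T=\emptyset$. The policy hides that two colleagues visit the same clinic:
\[ \exists x,y,z\,(\sfn{colleague}(x,y)\wedge\sfn{visits}(x,z)\wedge\sfn{visits}(y,z))\to\bot . \]
The ABox contains $\sfn{colleague}(\sfn{ann},\sfn{bob})$, $\sfn{visits}(\sfn{bob},c_1)$, and $\sfn{visits}(\sfn{ann},c_j)$ for many clinics $c_1,c_2,\dots$. The queries $q_1=\sfn{colleague}(\sfn{ann},\sfn{bob})$, $q_2=\exists z\,\sfn{visits}(\sfn{ann},z)$ and $q_3=\exists z\,\sfn{visits}(\sfn{bob},z)$ are accepted, after which $q_4=\sfn{visits}(\sfn{ann},c_1)$ is refused. A system that remembered only the witness $c_1$ for $q_2$ would wrongly refuse $q_3$.\qed
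\end{example}

Call $J\subseteq[n]$ \emph{compatible} if some censor entails all $q_j$ with $j\in J$. Every censor extends to an optimal one, and the alive censors are the optimal ones that entail the queries accepted so far. Hence $q_i$ is accepted iff $i$ and the previously accepted indices form a compatible set~\cite[Theorem~3]{BCL22}. By induction, if $\gamma_J$ expresses that $J$ is compatible, then acceptance of $q_i$ is expressed by
\begin{equation}\label{eq:comb}
\bigvee_{I\subseteq[i-1]}\Big(\gamma_{I\cup\{i\}}\wedge\bigwedge_{j\in[i-1]\setminus I}\neg\gamma_{(I\cap[j-1])\cup\{j\}}\Big).
\end{equation}
This Boolean combination is also taken from~\cite{BCL22}. We shall improve the sentences $\gamma_J$, under the following assumption on the TBox.

\begin{definition}[Closure rewritability]
A \emph{closure rewriting} of a BUCQ $q$ is a BUCQ $q^*$, using only individuals of $q$ and $\T$, such that for all $\A$ we have $\T\cup\A\models q$ iff $q^*$ is true in $\cl{\A}$. The TBox $\T$ is \emph{closure-rewritable} if every BUCQ has a closure rewriting and $\cl{\A}$ only ever mentions individuals of $\T\cup\A$.
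\end{definition}

Every $\dlr$ TBox is closure-rewritable, and for these we take $q^*=\PR(q,\T)$. So is every \emph{Datalog TBox}, that is, every finite set of range-restricted function-free Horn rules, with equality or $\bot$ allowed in heads. Here $q^*=q$, because the least model is the quotient of the closure by the entailed equalities.

\begin{lemma}\label{lem:witness}
Let $\T$ be closure-rewritable. A set $J$ is compatible iff one can choose, for each $j\in J$, a disjunct $p_j$ of $q_j^*$ and a match $\mu_j$ of $p_j$ in $\cl{\A}$ so that $\bigcup_{j\in J}\mu_j(p_j)$ is safe.
\end{lemma}
\begin{proof}
If a censor $\Cn$ entails all the queries, choose the matches in $\cl{\Cn}$. Conversely, a safe union of this form is a censor in whose closure each $q_j^*$ is true.\qed
\end{proof}

The next observation is all that our general upper bounds need to know about the policy.

\begin{lemma}\label{lem:hom}
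Let $h$ be a map on individuals that fixes $K$ pointwise. If $h(U)\subseteq U'$ and $U'$ is safe, then $U$ is safe. Moreover, atoms whose predicate does not occur in $\T\cup\Pol$ have no effect on safety.
\end{lemma}
\begin{proof}
In a model of $\T\cup\Pol\cup U'$, let each name $a$ denote the element formerly denoted by $h(a)$. The result satisfies $U$, and still satisfies $\T\cup\Pol$. For the second claim, interpret the other predicates as full relations.\qed
\end{proof}

In particular, safety is invariant under injective renamings that fix $K$.

We now classify QL specifications. When a BCQ is used as an ABox, its variables are read as new individuals. Homomorphisms always fix $K$. Take the disjuncts of $\PR(q(\Pol),\T)$ that are consistent with $\T$, and replace each by its core. Then, as long as one member maps homomorphically to another, delete the latter. We call the remaining BCQs the \emph{obstructions}. They have two properties.
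\begin{enumerate}
\item[(O1)] An ABox consistent with $\T$ is unsafe iff some obstruction has a match in it.
\item[(O2)] Every homomorphism between obstructions is an automorphism of a single obstruction.
\end{enumerate}
Property (O2) holds by construction. Property (O1) follows from Proposition~\ref{prop:pr}, since a disjunct with a match in an ABox consistent with $\T$ is itself consistent with $\T$, by Lemma~\ref{lem:hom} for the empty policy.

The \emph{graph} of a BCQ is the simple graph on its variables in which two distinct variables are adjacent if they occur in a common atom.

\begin{definition}[Classes of specifications]\label{def:classes}
A QL specification is \emph{flat} if no obstruction has a variable that occurs in two distinct atoms. It is \emph{acyclic} if it is not flat and the graphs of all obstructions are forests. Otherwise it is \emph{cyclic}.
\end{definition}

The class of a specification is computable. With an empty TBox, the denial $\exists x,y\,(A(x)\wedge B(y))\to\bot$ is flat and $\exists x\,(A(x)\wedge B(x))\to\bot$ is acyclic. Example~\ref{ex:clinic} is cyclic.

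\begin{lemma}\label{lem:flat}
Let the specification be flat. For a function $c$ that picks one atom from each obstruction, let $\Cn_c$ be $\cl{\A}$ minus all instances of the picked atoms. Each $\Cn_c$ is a censor, and every censor is contained in some $\Cn_c$.
\end{lemma}
\begin{proof}
The atoms of an obstruction share no variables, so it has a match iff each of its atoms has one. Now apply (O1).\qed
\end{proof}

Our lower bounds for QL specifications use ABoxes that project onto an obstruction.

\begin{lemma}\label{lem:section}
Let $F$ be an obstruction and $\pi$ a homomorphism from an ABox $\B$ to $F$. Then $\B$ is consistent with $\T$. It is unsafe iff $F$ has a match $g$ in $\B$ such that $\pi\circ g$ is the identity.
\end{lemma}
\begin{proof}
Consistency follows from Lemma~\ref{lem:hom} for the empty policy. If $\B$ is unsafe, some obstruction $F'$ has a match $g'$ in it. By (O2), $F'=F$ and $\theta=\pi\circ g'$ is an automorphism, so we take $g=g'\circ\theta^{-1}$. The converse is (O1).\qed
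\end{proof}

If the specification is not flat, fix an obstruction $F$ with a variable $x$ that occurs in distinct atoms $\alpha$ and $\beta$. Put $L=F\setminus\{\beta\}$ and $R=\{\beta\}$, and read all variables other than $x$ as fixed new individuals. Let $F[j]$, $L[j]$ and $R[j]$ be the result of substituting $j$ for $x$.

\begin{lemma}\label{lem:switch}
For finite sets $J,J'$ of new individuals, the ABox $\bigcup_{j\in J}L[j]\cup\bigcup_{j\in J'}R[j]$ is consistent with $\T$, and it is safe iff $J\cap J'=\emptyset$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:section} to the map that sends each $j$ to $x$. The ABox is unsafe iff it includes some $F[j]$. It does so if $j\in J\cap J'$. Conversely, it contains the copy of $\alpha$ at $j$ only if $j\in J$, and that of $\beta$ only if $j\in J'$.\qed
\end{proof}

In the reductions, \emph{auxiliary} roles are roles that do not occur in $\T\cup\Pol$. In the canonical model of a $\dlr$ ontology they hold only where they are asserted. So, if every variable of a BCQ occurs in an auxiliary atom, a censor entails the BCQ iff it has a match in the closure of that censor.

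\section{First-order Rewritability with Few Variables}\label{sec:rewriting}

We now state the main result. Part~(a) extends the rewritability theorem of~\cite{BCL22} to more TBoxes and policies. Part~(b) makes the number of variables independent of the length of the history and of the policy.

\begin{theorem}\label{thm:main}
Let $\tup{\T,\Pol}$ be a specification with $\T$ closure-rewritable, and let $\Q=\tup{q_1,\dots,q_n}$ be a sequence of BUCQs. Let $k\geq2$ bound the number of variables in each single disjunct of $q_1^*,\dots,q_n^*$. For every $i\in[n]$ there are
\begin{enumerate}
\item[(a)] an FO sentence, and
\item[(b)] an $\mathrm{FO}(<)$ sentence with at most $k$ variables,
\end{enumerate}
each of which is true in $\cl{\A}$ iff $q_i$ is accepted, for every $\A$ and every linear order.

If $\T$ is in $\dlr$, the same holds with sentences evaluated in $\A$ itself, and one can take $k=2s$ when the disjuncts of the queries have at most $s$ atoms. For QL specifications the sentences are computable.
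\end{theorem}

\begin{proof}
By~\eqref{eq:comb}, it suffices to express that a given set $J$ is compatible. Let $K_\Q$ consist of $K$ and the individuals in $\Q$.

Fix disjuncts $\bar p=(p_j)_{j\in J}$ of the queries $q^*_j$, with their variables renamed apart. By Lemma~\ref{lem:hom}, the safety of $\bigcup_j\mu_j(p_j)$ depends only on which variables receive equal values and on which receive a given value in $K_\Q$. It is therefore expressed by a Boolean combination $\mathit{Safe}_{\bar p}$ of equalities $x=y$ and $x=c$ with $c\in K_\Q$. By Lemma~\ref{lem:witness}, the sentence $\bigvee_{\bar p}\exists\bar x\,(\bigwedge_j p_j\wedge\mathit{Safe}_{\bar p})$ expresses compatibility. This proves~(a).

For~(b), we select a few matches of each disjunct, show that no other matches are needed, and then define the selected ones with $k$ variables.

\smallskip\noindent\emph{Selecting matches.}
Put $r=|K_\Q|+kn$. A \emph{pattern} $\varphi$ of $q_j$ is a disjunct of $q_j^*$ together with a set of inequalities between its variables. Its matches are the matches of the disjunct in $\cl{\A}$ that satisfy the inequalities.

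With each pattern we associate a finite tree that does not depend on $\A$. Every node has \emph{slots} $1,\dots,r+1$, and every slot has one \emph{register} for each variable of $\varphi$. At a node, some variables are \emph{pinned}, each to a register of a proper ancestor. No variable is pinned at the root. For every variable $x$ not pinned at a node $\nu$ and every register $\rho$ of $\nu$, the node $\nu$ has a child that inherits its pins and also pins $x$ to $\rho$. The tree has depth at most $k$ and at most $k^2(r+1)$ children per node. For fixed $k$ it therefore has $O(r^{k+1})$ slots.

Given $\A$, we fill the slots from the root downwards, and in increasing order within a node. A match $\mu$ \emph{respects} $\nu$ if, for each variable $x$ pinned at $\nu$, the register it is pinned to is filled and holds $\mu(x)$. A match is \emph{eligible} for a slot of $\nu$ if it respects $\nu$ and its values on the unpinned variables avoid all values that earlier slots of $\nu$ give to unpinned variables. The slot receives an eligible match, whose values are stored in its registers. If there is none, it stays empty.

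\begin{lemma}\label{lem:rep}
For every match $\mu$ of $\varphi$ and every set $S$ of at most $r$ individuals, some slot holds a match $\mu'$ such that $\mu'(x)\in S$ implies $\mu'(x)=\mu(x)$, for all variables $x$.
\end{lemma}
\begin{proof}
The match $\mu$ respects the root. Let $\nu$ be a deepest node that it respects. Suppose that a slot of $\nu$ is empty. Then $\mu$ was not eligible for it, so for some unpinned $x$ the value $\mu(x)$ is stored in a register $\rho$ of $\nu$. But then $\mu$ respects the child that pins $x$ to $\rho$, a contradiction.

Hence all $r+1$ slots of $\nu$ are filled. Their sets of values on unpinned variables are pairwise disjoint, so one of these sets misses $S$. The match in that slot agrees with $\mu$ on the pinned variables.\qed
\end{proof}

\noindent\emph{The selected matches suffice.}
Let $(p_j,\mu_j)_{j\in J}$ have a safe union $U$, and fix $j\in J$. Let $\varphi$ consist of $p_j$ and all inequalities $x\neq y$ that $\mu_j$ satisfies. Let $S$ consist of $K_\Q$ and the values of the other matches, so that $|S|\leq r$. Take $\mu'$ from Lemma~\ref{lem:rep}, applied to $\mu_j$ and $S$. Define $h(\mu'(x))=\mu_j(x)$ for the variables $x$ of $p_j$, and let $h$ fix all other individuals.

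The map $h$ is well defined because $\mu'$ satisfies the inequalities of $\varphi$. It fixes $S$ by the choice of $\mu'$. Thus $h$ maps the union obtained by replacing $\mu_j$ with $\mu'$ into $U$, and the new union is safe by Lemma~\ref{lem:hom}. Doing this for each $j$ in turn, and using Lemma~\ref{lem:witness}, we obtain:
\begin{quote}
$(\ast)$ $J$ is compatible iff one can choose, for each $j\in J$, a filled slot of a pattern of $q_j$ so that the stored matches have a safe union.
\end{quote}

\noindent\emph{Defining the selected matches.}
Let each slot receive the lexicographically least eligible match. Following the order in which slots are filled, we define for each register $\rho$ a formula $\delta_\rho$ with one free variable. It holds of the content of $\rho$ only, and of nothing if $\rho$ is empty.

Let $\varphi$ have variables $x_1,\dots,x_d$, where $d\leq k$. Eligibility for a slot of $\nu$ is expressed by
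\[
\psi=\varphi\wedge\bigwedge_{x\text{ pinned to }\rho}\delta_\rho(x)\wedge\bigwedge_{x\text{ unpinned}}\ \bigwedge_{\rho\in E}\neg\delta_\rho(x),
\]
where $E$ is the set of registers of unpinned variables in earlier slots of $\nu$. For the registers $\rho_1,\dots,\rho_d$ of the slot, put successively
\begin{align*}
\chi_e(x_e)&=\exists x_1\cdots x_{e-1}\,x_{e+1}\cdots x_d\,\Big(\psi\wedge\bigwedge_{f<e}\delta_{\rho_f}(x_f)\Big),\\
\delta_{\rho_e}(x)&=\chi_e(x)\wedge\neg\exists y\,(y<x\wedge\chi_e(y)).
\end{align*}
A formula with one free variable can be applied to any other variable by permuting variable names throughout. Hence $k$ names suffice for all these formulas.

We now express $(\ast)$ as a disjunction over the finitely many choices of slots. Each disjunct states $\exists x_1\cdots x_d\,\psi$ for every chosen slot, together with a copy of $\mathit{Safe}_{\bar p}$. In that copy, an equality between variables stored in $\rho$ and $\rho'$ becomes $\exists x\,(\delta_\rho(x)\wedge\delta_{\rho'}(x))$, and an equality with an individual $c$ becomes $\exists x\,(\delta_\rho(x)\wedge x=c)$. The result is a Boolean combination of $k$-variable sentences. This proves~(b).

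Finally, let $\T$ be in $\dlr$. An atom $A(u)$ belongs to $\cl{\A}$ iff a certain disjunction of formulas $B(u)$, $\exists y\,P(u,y)$ and $\exists y\,P(y,u)$ is true in $\A$. For a role atom, a disjunction of role atoms on the same terms suffices. These substitutions need no new variable name, since $y$ can be any name other than $u$. The bound $k=2s$ follows from Proposition~\ref{prop:pr}. For denials, that proposition also makes $\mathit{Safe}_{\bar p}$ computable.\qed
\end{proof}

\begin{example}
For $q_2$ in Example~\ref{ex:clinic}, the slots of the root store the first $r+1$ clinics that Ann visits. If she visits fewer, all witnesses are stored. Otherwise one stored clinic differs from all names in the history and from the witnesses of the other queries, and it can replace any witness for $q_2$.\qed
\end{example}

The sentence in part~(b) is long, but it need not be written out. For queries of bounded size there are only polynomially many registers, and after filling them the ABox is no longer needed.

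\begin{theorem}\label{thm:time}
Fix a QL specification and a number $s$. The answers to $n$ BUCQs with at most $s$ atoms each can be computed in time $n^{O(1)}|\A|^s+2^{O(n\log n)}$, with unit cost for operations on names. For a fixed Datalog TBox and a fixed set of denials, the time is $n^{O(1)}|\A|^{O(1)}+2^{O(n\log n)}$.
\end{theorem}
\begin{proof}
The closure can be listed in linear time in the first case, and in polynomial time in the second. There are $O(n)$ patterns, each with $O(|\cl{\A}|^s)$ matches. Since $r=O(n)$, there are $n^{O(1)}$ slots. Each is filled by one scan of the matches, because any eligible match will do for $(\ast)$. It remains to perform $n$ compatibility tests. By $(\ast)$, each requires trying $n^{O(n)}$ choices of slots. The safety of a set of $O(n)$ atoms is decidable in time $n^{O(1)}$.\qed
\end{proof}

In the rest of this section we examine three features of these results: the order, the superpolynomial dependence on $n$, and the assumption on the TBox. For the first we adapt the construction of Cai, F\"urer and Immerman~\cite{CFI92}.

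\begin{theorem}\label{thm:order}
For a flat QL specification, Theorem~\ref{thm:main}(b) holds without the order. For every other QL specification there are $s$ and $\varepsilon>0$ with the following property. For infinitely many $n$ there is a sequence of $n$ BCQs, with at most $s$ atoms each, in which the acceptance of some query is not expressed over $\A$ by any order-free FO sentence with at most $\varepsilon n$ variables.
\end{theorem}
\begin{proof}
In the flat case, $J$ is compatible iff all $q_j^*$ with $j\in J$ are true in a common censor $\Cn_c$ from Lemma~\ref{lem:flat}. Whether an atom of $\cl{\A}$ belongs to $\Cn_c$ is a quantifier-free condition on its arguments. Adding these conditions to the atoms of each $q_j^*$ requires no further variables.

Now let the specification be non-flat. By the existence of cubic expanders~\cite{HLW06}, there are $\varepsilon>0$ and infinitely many connected $3$-regular graphs $G$ such that, with $n=|V(G)|$, deleting any set of at most $2\varepsilon n$ vertices leaves a component with more than $n/2$ vertices. We call it the \emph{large} component.

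For $\chi\colon V(G)\to\{0,1\}$ we define an ABox $\A_\chi$, using the notation of Lemma~\ref{lem:switch}. It includes $F[(e,b)]$ for each edge $e$ and each $b\in\{0,1\}$. Let $v$ be a vertex with incident edges $e_1,e_2,e_3$. For each $f\colon\{e_1,e_2,e_3\}\to\{0,1\}$ whose values sum to $\chi(v)$ modulo $2$, and for $i\in[3]$, the ABox contains the auxiliary atoms
\[
\sfn{Sel}(c_v,(v,f)),\qquad \sfn{On}_i((v,f),(e_i,f(e_i))),\qquad \sfn{Off}_i((v,f),(e_i,1-f(e_i))).
\]
The sequence has one query for each vertex $v$:
\[
\exists w,\bar x,\bar y\,\Big(\sfn{Sel}(c_v,w)\wedge\bigwedge_{i\in[3]}\big(\sfn{On}_i(w,x_i)\wedge L[x_i]\wedge\sfn{Off}_i(w,y_i)\wedge R[y_i]\big)\Big).
\]
By Lemma~\ref{lem:switch}, all queries are accepted iff one can choose an $f$ at each vertex so that the choices agree on every edge. This is possible for the zero function $\chi_0$. Summing over all vertices shows that it is impossible for the indicator function $\chi_1$ of a single vertex $v_0$.

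If every query had a rewriting with at most $\varepsilon n$ variables, their conjunction would distinguish $\A_{\chi_0}$ from $\A_{\chi_1}$. Choose the names $(e,b)$ and $(v,f)$ outside this sentence. We obtain a contradiction by showing that Duplicator wins the game with $\lfloor\varepsilon n\rfloor$ pairs of pebbles on the two structures~\cite{Lib04}.

A pebble on $(v,f)$ \emph{touches} $v$, and a pebble on $(e,b)$ touches both ends of $e$. Duplicator maintains a vertex $u$ in the large component left by deleting the touched vertices. She also maintains a set $D$ of edges whose vertices of odd degree form the symmetric difference of $\{v_0\}$ and $\{u\}$. Initially $u=v_0$ and $D=\emptyset$.

Consider the map that flips $b$ in $(e,b)$ and $f(e)$ in $(v,f)$ for all $e\in D$, and fixes the remaining individuals. It is an isomorphism between the two structures after the elements of the form $(u,f)$ are removed from both. Duplicator keeps the pebbles matched by this map.

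When Spoiler lifts a pair of pebbles, $u$ remains in the large component, say $C$. When he places a pebble, the new large component is a subset of $C$. Duplicator picks $u'$ in it, replaces $D$ by its symmetric difference with a path from $u$ to $u'$ inside $C$, and answers according to the new map. The path avoids the vertices touched by the other pebbles, so their images do not change. The invariant is thus preserved, with $u'$ in place of $u$.\qed
\end{proof}

\begin{theorem}\label{thm:delta}
Fix a QL specification and a sufficiently large $s$. Given $\A$ and a sequence of BUCQs with at most $s$ atoms each, deciding whether the last query is accepted is in \textsc{PTime} if the specification is flat, and is $\Delta_2^p$-complete otherwise.
\end{theorem}
\begin{proof}
In the flat case, evaluate each query on the constantly many censors of Lemma~\ref{lem:flat}. In general, compatibility is in NP by Lemma~\ref{lem:witness}, and one test per query suffices.

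For hardness we use the $\Delta^p_2$-complete problem of deciding whether the lexicographically greatest model of a Boolean formula in variables $1,\dots,m$ makes $m$ true~\cite{Kre88}. We may add the all-false assignment as a model. With new variables for subformulas and for negated variables, we obtain a satisfiable CNF $\psi$ whose models project onto those of the formula, and in which each clause is entirely positive or entirely negative.

The ABox includes $F[j]$ for each variable $j$ of $\psi$, and contains the auxiliary atom $\sfn{Sel}(c_\kappa,j)$ whenever $j$ occurs in the clause $\kappa$. First submit $\exists x\,(\sfn{Sel}(c_\kappa,x)\wedge L[x])$ for each positive clause and $\exists x\,(\sfn{Sel}(c_\kappa,x)\wedge R[x])$ for each negative clause. Then submit the ground queries $L[1],\dots,L[m]$.

By Lemma~\ref{lem:switch}, some censor entails all clause queries and all $L[j]$ with $j\in J$ iff $\psi$ has a model that makes all $j\in J$ true. Indeed, from a model we take the auxiliary atoms, $L[j]$ for true $j$, and $R[j]$ for false $j$. From a censor $\Cn$ we make $j$ true iff $L[j]\subseteq\cl{\Cn}$. Hence the clause queries are all accepted, and the remaining answers spell out the greatest model.\qed
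\end{proof}

Lastly, the assumption on the TBox cannot simply be dropped. In $\EL$, the logic at the basis of OWL~2~EL, recursion may pass through a concept that has no name and so leaves no trace in the closure. For odd $m$, the level $\mathrm{BH}_m$ of the Boolean hierarchy~\cite{CGH88} consists of the languages $(M_1\setminus M_2)\cup(M_3\setminus M_4)\cup\dots\cup M_m$, where $M_1\supseteq\dots\supseteq M_m$ are in NP. In particular, $\mathrm{BH}_1=\mathrm{NP}$.

\begin{theorem}\label{thm:el}
For a fixed $\EL$ TBox, set of denials and sequence of $n\geq1$ BUCQs, acceptance of the last query is in $\mathrm{BH}_{2^n-1}$ in data complexity. There is one such specification for which, for every $n$, some sequence of $n$ two-atom BCQs makes the problem $\mathrm{BH}_{2^n-1}$-hard.
\end{theorem}
\begin{proof}
Read the answers supported by a censor as an $n$-bit number, with $q_1$ most significant. The answers of $\dyn$ form the largest such number. Let $M_j$ be the set of ABoxes that have a censor with number at least $j$. Atoms of the closure about individuals outside $\A$ follow from $\T$ alone and can be ignored. BUCQ entailment in $\EL$, and therefore safety, is polynomial in data complexity~\cite{Ros07}. So $M_j$ is in NP, and $q_n$ is accepted iff the largest $j$ with $\A\in M_j$ is odd.

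For hardness, take the denial $\exists x\,(\sfn{T}(x)\wedge\sfn{F}(x))\to\bot$ and the axioms
\[
\exists\sfn{next}.\exists\sfn{ok}.\top\sqcap\exists\sfn{pos}.\sfn{T}\sqsubseteq\exists\sfn{ok}.\top,\qquad
\exists\sfn{next}.\exists\sfn{ok}.\top\sqcap\exists\sfn{neg}.\sfn{F}\sqsubseteq\exists\sfn{ok}.\top .
\]
Let $q_i=\exists y\,(\sfn{ok}(c_1,y)\wedge\sfn{T}(v_i))$. Consider NP languages $M_1\supseteq\dots\supseteq M_{2^n-1}$, and let $M_0$ contain all words. From a word, the Cook--Levin theorem yields a CNF $\psi$ with clauses $c_1,\dots,c_m$ and distinguished variables $v_1,\dots,v_n$, such that the assignment to them with binary value $j$ extends to a model iff the word is in $M_j$.

The ABox contains $\sfn{next}(c_l,c_{l+1})$ for $l\in[m]$, an atom $\sfn{ok}(c_{m+1},e)$, both $\sfn{T}(v)$ and $\sfn{F}(v)$ for each variable $v$, and $\sfn{pos}(c_l,v)$ or $\sfn{neg}(c_l,v)$ for each positive or negative occurrence of $v$ in $c_l$. It equals its closure. A subset entails $\exists y\,\sfn{ok}(c_1,y)$ iff it contains the whole chain and, for each clause, an occurrence with the corresponding truth value. Hence a nonempty $J$ is compatible iff some model of $\psi$ makes all $v_i$ with $i\in J$ true. The answers therefore spell out the largest $j$ such that the word is in $M_j$, and $q_n$ is accepted iff this $j$ is odd.\qed
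\end{proof}

\section{Towards Practical Techniques: Exact Materialization}\label{sec:pools}

The algorithm of Theorem~\ref{thm:time} revisits earlier queries. Materializing a single censor, as proposed in~\cite[Section~5]{BCL22}, avoids this but only approximates $\dyn$. We now determine how many censors must be materialized to make it exact.

For a closure-rewritable TBox, a sequence $\Q$ has \emph{size at most $t$} if there are numbers $t_j$ with $\sum_jt_j\leq t$ such that each $q_j$ has a closure rewriting whose disjuncts have at most $t_j$ atoms. For $\dlr$ and Datalog TBoxes, this holds whenever $\Q$ has at most $t$ atoms in total.

\begin{definition}[Exact pool]
A \emph{pool} for $\A$ is a nonempty set of censors. It is \emph{$t$-exact} if the procedure of Definition~\ref{def:dyn}, started with only the members of the pool alive, returns the answers of $\dyn$ on every sequence of size at most $t$.
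\end{definition}

A system that uses a pool evaluates each incoming query by ordinary query answering over the alive members. Its entire record of the history is one bit per member. By Lemma~\ref{lem:witness}, a pool is $t$-exact as soon as every censor with at most $t$ atoms is contained in one of its members. This property is preserved if the members are enlarged to optimal censors.

\begin{theorem}\label{thm:pool}
Fix a specification with a closure-rewritable TBox and an arbitrary policy. For every $t\geq2$ and every set $D$ of $N\geq2$ individuals there are $2^{O(t\log t)}\log N$ sets $\Phi$ of ground atoms, called \emph{filters}, such that the sets $\cl{\A}\cap\Phi$ form a $t$-exact pool for every ABox $\A$ over $D$.
\end{theorem}
\begin{proof}
Take a set $D'$ of $4t^2$ new individuals. Proposition~\ref{prop:hash}(i) gives $t^{O(1)}\log N$ maps $h\colon D\setminus K\to D'$, one of which is injective on any given set of at most $2t$ elements. Extend them by the identity on $K$.

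There are $2^{O(t\log t)}$ safe sets $U$ of at most $t$ atoms over the individuals $D'\cup K$ and the predicates of $\T\cup\Pol$. Let $\Phi_{h,U}$ consist of the atoms $\gamma$ over $D\cup K$ such that $h(\gamma)\in U$ or the predicate of $\gamma$ does not occur in $\T\cup\Pol$. By Lemma~\ref{lem:hom}, $\cl{\A}\cap\Phi_{h,U}$ is a censor.

Let $\Cn$ be a censor with at most $t$ atoms, and let $\Cn'$ be its restriction to the predicates of $\T\cup\Pol$. Some $h$ is injective on $K$ together with the individuals of $\Cn'$. Then $U=h(\Cn')$ is safe by Lemma~\ref{lem:hom}, and $\Cn\subseteq\Phi_{h,U}$.\qed
\end{proof}

The filters depend neither on the facts in $\A$ nor on the queries. This does not contradict~\cite[Theorem~2]{BCL22}, which excludes simulating a state by a single new TBox and policy. It does strengthen the $\mathrm{AC}^0$ bound of that paper.

\begin{corollary}\label{cor:circuits}
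Fix a specification with a $\dlr$ TBox, and a number $s$. For every sequence of $n\geq2$ BUCQs with at most $s$ atoms each, the answers on ABoxes over $N\geq2$ given individuals are computed by an unbounded fan-in circuit of size $2^{O(n\log n)}N^{2s}\log N$, whose depth is an absolute constant. The size is polynomial in $N$ for $n=O(\log N/\log\log N)$.
\end{corollary}
\begin{proof}
Each atom of the closure is a disjunction of input bits. Take the filters for $t=sn$. The truth of $q_j^*$ in $\cl{\A}\cap\Phi$ is a disjunction of $O(N^{2s})$ conjunctions of closure atoms. A set $J$ is compatible iff, for some $\Phi$, this holds for all $j\in J$. Combine these gates as in~\eqref{eq:comb}.\qed
\end{proof}

For QL specifications, the classes of Definition~\ref{def:classes} determine how far Theorem~\ref{thm:pool} can be improved. Let $\Pi(t,N)$ be the least number such that every $\A$ with at most $N$ individuals has a $t$-exact pool with at most that many members. Here the pool may depend on $\A$ in any way.

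\begin{theorem}\label{thm:trichotomy}
For every QL specification, all sufficiently large $t$ and all $N\geq t$,
\[
\Pi(t,N)=\begin{cases}
\Theta(1)&\text{if the specification is flat,}\\
2^{\Theta(t)}\log N&\text{if it is acyclic,}\\
2^{\Theta(t\log t)}\log N&\text{if it is cyclic.}
\end{cases}
\]
The constants depend only on the specification. The lower bounds hold even if all queries are ground atoms.
\end{theorem}
\begin{proof}
The flat case is Lemma~\ref{lem:flat}, and the cyclic upper bound is Theorem~\ref{thm:pool}.

\smallskip\noindent\emph{Acyclic upper bound.}
A \emph{component} of an obstruction is either one of its ground atoms, or the set of atoms that meet a connected component of its graph. An obstruction has a match iff all its components do. So, for any censor, we can choose in each obstruction a component that has no match in that censor. There are constantly many such choices, and we build a family of censors for each. Every member is obtained by deleting atoms from $\cl{\A}$. A chosen ground atom is simply deleted.

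Let $H$ be a chosen component with variables, and root its graph, which is a tree. Let $O_x$ be the set of atoms of $H$ whose only variable is $x$. For a child $y$ of $x$, let $E_{xy}$ be the nonempty set of atoms containing both. A \emph{labelling} specifies, for all such $H,x,y$ and all individuals $a,b$ of $\A$:
\begin{itemize}
\item a label $\lambda(x,a)$, which is an atom of $O_x$, a child of $x$, or, if $x$ is not the root, the symbol $\star$;
\item a label $\eta(x,y,a,b)\in E_{xy}$.
\end{itemize}
If $\lambda(x,a)$ is an atom, we delete its instance under $x\mapsto a$. If $\lambda(x,a)=y$ and $\lambda(y,b)=\star$, we delete the instance of $\eta(x,y,a,b)$ under $x\mapsto a$, $y\mapsto b$.

Suppose that $H$ has a match $g$ in what remains. By induction from the leaves, $\lambda(x,g(x))=\star$ for every $x$, since any other label would have deleted an atom of $g(H)$. This is impossible at the root. By (O1), every labelling therefore yields a censor.

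Now let $\Cn$ be a censor with at most $t$ atoms in which no chosen component has a match. We prescribe $O(t)$ labels that protect $\Cn$ from deletion. Let $H_x$ consist of the atoms of $H$ all of whose variables lie in the subtree of $x$. For an individual $a$ of $\Cn$, put $\lambda(x,a)=\star$ if $H_x$ has a match in $\Cn$ with $x\mapsto a$. This never happens at the root. If there is no such match, one of the following holds, and we take the atom or child in question as $\lambda(x,a)$:
\begin{itemize}
\item the instance at $a$ of some atom of $O_x$ is missing from $\Cn$;
\item for some child $y$, there is no $b$ such that $\Cn$ includes the instance of $E_{xy}$ at $(a,b)$ and $H_y$ has a match in $\Cn$ with $y\mapsto b$.
\end{itemize}
Next, suppose that $a$ and $b$ are the two arguments, in either order, of an atom of $\Cn$, and that $\lambda(x,a)=y$ and $\lambda(y,b)=\star$. Then the instance at $(a,b)$ of some atom of $E_{xy}$ is missing from $\Cn$, and we take that atom as $\eta(x,y,a,b)$.

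A deletion caused by $\lambda(x,a)$ alone concerns an atom that mentions $a$. A deletion caused by $\eta(x,y,a,b)$ concerns an atom with arguments $a$ and $b$. Hence no labelling that agrees with the prescribed labels deletes an atom of $\Cn$. There are $O(N^2)$ labels, and each can be decoded from a constant number of bits. By Proposition~\ref{prop:hash}(ii), a family of $2^{O(t)}\log N$ labellings realizes every prescription of $O(t)$ labels. The resulting pool is $t$-exact.

\smallskip
Both lower bounds rest on the following counting argument.

\begin{lemma}\label{lem:count}
Suppose that $\A$ has subsets $U_f$ for $f\in\Sigma$, and $L_a,R_a$ for $a\in W$, where $|W|\geq2$, such that
\begin{enumerate}
\item[(i)] $U_f\cup U_{f'}$ is unsafe for $f\neq f'$, and $L_a\cup R_a$ is unsafe for all $a$;
\item[(ii)] $U_f\cup L_a\cup R_{a'}$ is safe and has at most $t$ atoms, for all $f$ and all $a\neq a'$.
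\end{enumerate}
Then every $t$-exact pool for $\A$ has at least $|\Sigma|\log_2|W|$ members.
\end{lemma}
\begin{proof}
Replace each member by its closure. If the atoms of a set in~(ii) are submitted one by one, $\dyn$ accepts them all, so some member includes that set. Let $\mathcal{M}_f$ be the set of members that include $U_f$. By~(i), the sets $\mathcal{M}_f$ are pairwise disjoint. For $a\neq a'$, some member of $\mathcal{M}_f$ includes $L_a\cup R_{a'}$, and by~(i) it does not include $L_{a'}$. Thus $a\mapsto\{\Cn\in\mathcal{M}_f\mid L_a\subseteq\Cn\}$ is injective, and $|\mathcal{M}_f|\geq\log_2|W|$.\qed
\end{proof}

In both applications, $W$ is a set of $\lfloor N/2\rfloor$ new elements.

\smallskip\noindent\emph{Acyclic lower bound.}
We use Lemma~\ref{lem:switch}. Let $p=\lfloor t/(4|F|)\rfloor$, and let $\A$ be the union of the sets $F[j]$ for $j\in[p]\cup W$. For $f\subseteq[p]$ put $U_f=\bigcup_{j\in f}L[j]\cup\bigcup_{j\in[p]\setminus f}R[j]$. Put $L_a=L[a]$ and $R_a=R[a]$. For large $t$, the ABox has at most $N$ individuals and Lemma~\ref{lem:count} applies. It gives $2^p\log_2|W|=2^{\Omega(t)}\log N$.

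\smallskip\noindent\emph{Cyclic lower bound.}
Let $z_0,z_1,\dots,z_{d-1}$, with $d\geq3$, be a cycle in the graph of an obstruction $F$. We first show that $F$ can simulate a triangle. Split $F$ into three parts. The part $F_{XY}$ consists of the atoms that contain none of $z_2,\dots,z_{d-1}$. The part $F_{XZ}$ consists of the other atoms that contain $z_0$, and $F_{YZ}$ of the rest. Since atoms have at most two arguments, $z_1$ does not occur in $F_{XZ}$.

Let $\Gamma$ be a tripartite graph with sides $X,Y,Z$. A vertex $a\in X$ stands for the substitution $z_0\mapsto(z_0,a)$. A vertex $b\in Y$ stands for $z_1\mapsto(z_1,b)$, and $c\in Z$ stands for $z_i\mapsto(z_i,c)$ for all $i\geq2$. Variables outside the cycle are read as fixed new individuals. Let $\B(\Gamma)$ be the union of the sets $F_{XY}[a,b]$, $F_{XZ}[a,c]$ and $F_{YZ}[b,c]$ over the edges $ab$, $ac$ and $bc$ of $\Gamma$. It has at most $|F|$ atoms per edge, and $\B(\Gamma\cup\Gamma')=\B(\Gamma)\cup\B(\Gamma')$.

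We claim that $\B(\Gamma)$ is consistent with $\T$, and is unsafe iff $\Gamma$ has a triangle. Apply Lemma~\ref{lem:section} to the projection $(z_i,e)\mapsto z_i$. A triangle yields a copy of $F$. Conversely, if $\B(\Gamma)$ is unsafe, $F$ has a match that sends each $z_i$ to some $(z_i,e_i)$ and each atom to one of its own copies. The atoms joining $z_i$ to $z_{i+1}$ for $2\leq i\leq d-2$ force $e_2=\dots=e_{d-1}$. The atoms joining $z_0$ to $z_1$, $z_1$ to $z_2$, and $z_{d-1}$ to $z_0$ then show that $e_0,e_1,e_2$ form a triangle.

It remains to find many sparse triangle-free graphs such that the union of any two has a triangle. Let $p$ be the largest integer with $|F|(3p^3+2)\leq t$. Let $X=[p^2]\cup W$, and let $Y$ and $Z$ be disjoint copies of $[p]\times[p]$. For a function $f\colon[p^2]\times[p]\to[p]$, the graph $\Gamma_f$ has the following edges, at most $3p^3$ in all:
\begin{itemize}
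\item an edge between $(i,v)\in Y$ and $(i,v')\in Z$, for all $i$ and all $v\neq v'$;
\item edges from $a$ to both copies of $(i,f(a,i))$, for all $a\in[p^2]$ and $i\in[p]$.
\end{itemize}
The graph $\Gamma_f$ has no triangle, because the neighbours of $a$ with the same first coordinate also have the same second coordinate. If $f(a,i)\neq f'(a,i)$, then $a$, $(i,f(a,i))\in Y$ and $(i,f'(a,i))\in Z$ form a triangle in $\Gamma_f\cup\Gamma_{f'}$.

Let $\A$ be the image under $\B$ of the complete tripartite graph on $X,Y,Z$. It has $|W|+O(p^2)\leq N$ individuals for large $t$. Put $U_f=\B(\Gamma_f)$. Fix an edge $bc$ of the first kind, and for $a\in W$ put $L_a=\B(\{ab,bc\})$ and $R_a=\B(\{ac\})$. Then condition~(i) of Lemma~\ref{lem:count} holds. For distinct $a,a'\in W$, adding $ab$ and $a'c$ to $\Gamma_f$ only attaches two vertices of degree one, so condition~(ii) holds as well. The lemma gives $p^{p^3}\log_2|W|=2^{\Omega(t\log t)}\log N$.\qed
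\end{proof}

\begin{example}
The medication policy in~\cite[Example~1]{BCL22} is acyclic, so $2^{O(t)}\log N$ censors suffice for it. The policy of Example~\ref{ex:clinic} needs $2^{\Omega(t\log t)}\log N$ censors in the worst case. In both cases an ABox can have $2^{\Omega(N)}$ optimal censors, by Lemma~\ref{lem:switch}.\qed
\end{example}

\section{Related Work}\label{sec:related}

The closest work is~\cite{BCL22}, to which we owe the semantics, its description through compatible sets, and formula~\eqref{eq:comb}. Its successor~\cite{BCL25} shows that open queries are intractable in general, and identifies semantics under which full conjunctive queries are tractable. We consider Boolean queries only. To our knowledge, neither a data exponent independent of the history nor a classification of specifications had been obtained for this problem.

The connection between CQE and inconsistency-tolerant reasoning was studied by Lembo, Rosati and Savo~\cite{LRS19}. In those terms, compatibility is brave entailment over the closure. Bienvenu and Rosati~\cite{BiRo13} studied brave entailment, including its FO rewritability in \textit{DL-Lite}. The chain of clauses in Theorem~\ref{thm:el} is a familiar device from that area. Here it is arranged so that taking the closure does not shorten the chain.

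The algorithmic ideas come from parameterized complexity. Lemma~\ref{lem:rep} is a version for tuples of Monien's representative families~\cite{Mon85}, proved by the greedy argument behind the sunflower lemma~\cite{ErRa60}. Theorem~\ref{thm:pool} applies colour coding~\cite{AYZ95}. Such methods were used for conjunctive queries with inequalities in~\cite{PaYa99,KMRS15}, and for queries with negation in~\cite{ANOS19}. Chen, Flum and Huang~\cite{CFH17} and Bannach and Tantau~\cite{BaTa19} use colour coding to define parameterized problems with bounded quantifier rank in the presence of built-in arithmetic. Theorem~\ref{thm:main} bounds the number of variables instead, and needs only an order.

The labellings in Theorem~\ref{thm:trichotomy} follow the idea behind the duals of relational trees~\cite{NeTa00}, with additional labels on pairs to handle parallel atoms. The acyclic lower bound transfers to censors the classical bound of Kleitman and Spencer on independent families~\cite{KlSp73}.

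\section{Conclusions}\label{sec:conclusions}

For closure-rewritable TBoxes, the answers of $\dyn$ can be obtained without joining the queries of the history over the data. One can use a rewriting with few variables over ordered data, or a pool of censors whose size, for a given bound on the history, is logarithmic in the number of individuals. For OWL~2~QL with denials, the shape of the obstructions decides whether the order is needed and how large the pool must be.

Several questions remain. Theorem~\ref{thm:trichotomy} counts censors and is not a lower bound on running time, so the term $2^{O(n\log n)}$ in Theorem~\ref{thm:time} may be improvable, although not to a polynomial for non-flat specifications unless $\mathrm{P}=\mathrm{NP}$. Lemma~\ref{lem:hom} can fail for policies that count individuals under the unique name assumption, and these require other methods. Finally, our pool sizes are worst-case bounds, and it would be useful to compute a nearly smallest exact pool for a given ABox.

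\end{document}
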